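# RELIABLE REUSE FORCES ORTHOGONALITY: WHAT WORLD MODELS CAN LEARN FROM SHORT PATHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which world models can be calibrated on short action paths and then trusted at every length? A recent characterization covers orthogonal linear responses on a finite graph and leaves neural dynamics open. We answer the question for arbitrary continuous dynamics on a compact state space, with the model and its initial state unknown. Deployment may follow any history-dependent policy whose action probabilities are bounded below. A class is learnable exactly when, at every precision, one two-layer system approximates it: a layer that forgets its initial state, gating a finite-dimensional linear layer that preserves norms. Both layers are common to the whole class, and the unknown model enters only through an initial vector. Orthogonal transport is therefore a consequence of learnability. For measure-preserving nonlinear dynamics we also characterize learning along all legal paths of a finite graph, which extends the known finite-type criterion to Koopman types. Without exploration or conservation there is no effective criterion: one partial isometry among orthogonal actions makes all-path learnability undecidable. Under independent random actions, by contrast, learnability of semialgebraic linear classes is decidable and implies a polynomial rate independent of the horizon.

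## 1 INTRODUCTION

A world model is fitted on short action paths and used on long ones. Noise leaves some error in the fit, and a long path may either erase that error or expose it.

Consider three memories of an action sequence. A leaky average tolerates a slightly wrong decay rate, because old errors fade. A parity bit never forgets, but its update has no continuous parameter to get wrong. A dial that turns by an unknown angle has neither protection, and no finite noisy calibration predicts it at all lengths. Do nonlinear dynamics offer any protection besides these two?

Anonymous (2027) analyzed the second mechanism. For orthogonal responses on a finite graph, all-path learning is possible exactly when finitely many irreducible return types are significant at each precision. That work assumes orthogonality, gives a counterexample over a continuous base, and asks when such guarantees extend to neural dynamics.

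We show that there is no third mechanism. Under exploring deployment, every learnable class is approximated by a fixed orthogonal connection over a base that forgets, and every class so approximated is learnable (Theorem 4.1). We assume no linearity, invertibility, smoothness, Lipschitz bound or finite dimension. All-path learning implies learning under exploration, so every all-path learnable class has this structure too.

The main step is geometric. Learnability produces a distance between worlds that no admissible policy increases on average. We prove that any such system collapses onto a *rigid core*, a compact set that every action word moves isometrically (Theorem 4.2). The position of the core forgets the past. The position within the core is the lasting memory, and it evolves by orthogonal transport.

Two further results concern unrestricted paths. For measure-preserving dynamics, the finite-type criterion survives once types are taken in the Koopman representation and sensitivity to the initial state is excluded (Theorem 4.4). With a single dissipative action, the all-path question becomes undecidable (Theorem 4.5).

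## 2 RELATED WORK

**Calibration under reuse.** The closest work is Anonymous (2027). We take from it the noisy short-path experiment, the weighting of types over legal suffixes, and the use of two-point tests and finite nets. Its criterion for approximate calibration is the orthogonal case of Theorem 4.4.

**Length generalization.** Chen et al. (2025) relate noiseless identification from short strings to decidability of equivalence. Yang et al. (2026) characterize the regular languages in C-RASP, a formalism for transformer length generalization. Mohri (2026) proves length-independent bounds for contractive rational recurrences. We use noisy labels, fix no architecture, and derive one.

**Forgetting.** Fading memory underlies classical approximation results (Boyd & Chua, 1985) and implies stability in the parameters (Manjunath, 2020). It excludes even parity. Theorem 4.1 identifies what must be added to make the condition necessary.

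**Synchronization up to symmetry.** Decompositions into a vanishing part and a compact group are known for almost periodic semigroups (de Leeuw & Glicksberg, 1961; Rosenblatt, 1971). Gelfert & Stenflo (2017) treat circle homeomorphisms that are nonexpanding on average. The dark subspaces of quantum trajectories (Maassen & Kümmerer, 2006; Benoist et al., 2024) are finite-dimensional linear analogues of our cores and are also found by a martingale argument. Compact extensions give the measurable counterpart for one invariant measure (Zimmer, 1976; Furstenberg, 1977). Theorem 4.2 holds on any compact metric space, allows individual words to expand, and is uniform over history-dependent policies.

## 3 PROBLEM AND DEPLOYMENT INTERFACE

Let $A$ be a finite action set. A *class* consists of a compact metric space $\Theta$, a continuous map $\theta\mapsto\theta a$ for each action, and a continuous score $g:\Theta\to[-1,1]$. Words act from left to right, and the response of the world $\theta$ is
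$$f_\theta(w)=g(\theta w),\qquad w\in A^*. \tag{1}$$
A world contains both a model and its current state. For a recurrent network, $\theta$ is the pair of weights and hidden state. Stochastic Feller dynamics are included by taking beliefs as states. A legality graph is included by storing the vertex in the state and letting an action name one outgoing edge per vertex. Any pointwise closed family of $[-1,1]$-valued sequence predictors that is closed under prompting is also a class.

Calibration supplies $n$ independent observations of $f_\theta(w)+N(0,\sigma^2)$, $\sigma>0$, for every $|w|\le L$.

Deployment is described by a nonempty closed set $Q$ of probability laws on $A$. A *policy* is any map $\pi:A^*\to Q$, and $W_H$ denotes its first $H$ actions. We call $Q$ *exploring* if $q(a)\ge\alpha>0$ for all $q\in Q$ and $a\in A$. Examples are independent random actions and arbitrary planners with a small probability of acting at random. Define
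$$\mathcal R^Q_{L,n}=\inf_{\widehat f}\ \sup_{\theta,\pi,H}\ \mathbb E\,|\widehat f(W_H)-f_\theta(W_H)|,\qquad \|h\|_Q=\sup_{\pi,H}\mathbb E_\pi|h(W_H)|, \tag{2}$$
where $\widehat f$ is any randomized function of the calibration data. The class is *$Q$-learnable* if $\inf_{L,n}\mathcal R^Q_{L,n}=0$. It is *all-path learnable* if this holds when $Q$ contains every law; then $\|\cdot\|_Q$ is the supremum norm.

**Lemma 3.1 (Learning is continuity).** *A class is $Q$-learnable if and only if $\theta\mapsto f_\theta$ is continuous for $\|\cdot\|_Q$. The same holds for the regret of deciding whether $f_\theta(W_H)$ exceeds a supplied threshold.*

**Why the initial state is unknown.** A single model with an exactly known state needs no calibration, however chaotic it is. Some uncertainty about the state is therefore essential to a structure theorem. Very little is needed: the lemma remains true if the learner also receives finitely many Gaussian-noisy readings of the weights and the state. For orthogonal responses, dependence on the state is uniformly Lipschitz, so the condition is that of Anonymous (2027).

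## 4 LEARNABLE CLASSES AND THE SCOPE OF ORTHOGONAL TRANSPORT

### 4.1 Bases and connections

A *base* is a compact metric space $B$ with continuous actions $b\mapsto ba$ and every orbit dense. It is *$Q$-forgetful* if
$$\sup_{b,b',\pi}\mathbb E_\pi\operatorname{dist}(bW_H,b'W_H)\longrightarrow0\qquad(H\to\infty). \tag{3}$$
Its state is thus determined, up to a small mean error, by the most recent actions.

An *orthogonal connection* of rank $r$ over $B$ consists of a continuous family of $r$-dimensional subspaces $E_b\subset\mathbb R^N$ and matrices $M(b,a)$, continuous in $b$, that map $E_b$ isometrically onto $E_{ba}$. It defines the two-layer recurrence
$$b_{t+1}=b_ta_t,\qquad e_{t+1}=M(b_t,a_t)\,e_t,\qquad e_t\in E_{b_t}. \tag{4}$$
Write $M(b,w)$ for the product along $w$.

### 4.2 Every learnable class is a connection

**Theorem 4.1 (Structure of learnable classes).** *For any class and any exploring $Q$, the following are equivalent.*

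*(a) The class is $Q$-learnable.*

*(b) There is a continuous pseudometric $D$ on $\Theta$ with*
$$\sum_a q(a)D(\theta a,\theta'a)\le D(\theta,\theta')\qquad(q\in Q), \tag{5}$$
*and for every $\epsilon>0$ there are $K\ge1$ and $m_0$ such that, for all $\theta,\theta',\pi$ and $H\ge m_0$,*
$$\mathbb E_\pi|f_\theta(W_H)-f_{\theta'}(W_H)|\le\epsilon+KD(\theta,\theta'). \tag{6}$$

*(c) There is a $Q$-forgetful base $B$ with a point $b_0$ such that the following holds. For every $\epsilon>0$ there are an orthogonal connection over $B$, a window length $m$, continuous readers $c_s:B\to\mathbb R^N$ for $s\in A^m$, and uniformly bounded vectors $e(\theta,u)\in E_{b_0u}$ for $u\in A^m$, with*
$$\sup_{\theta,\pi,H\ge2m}\mathbb E_\pi\Big|f_\theta(uvs)-c_s(b_0uv)^\top M(b_0u,v)\,e(\theta,u)\Big|\le\epsilon. \tag{7}$$
*Here $W_H=uvs$ and $|u|=|s|=m$.*

In (7), only $e$ depends on the world. The middle word $v$ can be arbitrarily long, and it acts by the same transport in every model of the class. Calibration has to determine only $r|A|^m$ numbers and the responses to words shorter than $2m$. A leaky average can be stored in the base, and parity in the connection. The dial with an unknown angle admits no such description.

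The proof also bounds the rank. Error $8\epsilon$ is attained with $r\le\mathcal N^2/\epsilon^2$, where $\mathcal N$ is the largest size of an $\epsilon/K$-separated subset of $(\Theta,D)$.

**Why orthogonality appears.** The distance in (b) is a limit of long-run average disagreements under the worst policy. Identifying worlds at distance zero gives a compact metric space on which distances are supermartingales. Call a nonempty compact subset *rigid* if every word acts isometrically on it.

**Theorem 4.2 (Rigid cores).** *Let actions on a compact metric space $(Y,D)$ satisfy (5) for an exploring $Q$. There is a nonempty family $\mathcal B$ of rigid sets, compact in the Hausdorff metric and closed under the actions, such that*
$$h_H:=\sup_{y\in Y,\ C\in\mathcal B,\ \pi}\mathbb E_\pi D(yW_H,CW_H)\longrightarrow0. \tag{8}$$
*Moreover, $\mathcal B$ satisfies (3).*

The members of $\mathcal B$, called cores, are the rigid sets of greatest size in a suitable sense. The distances from any trajectory to the points of a moving core converge. Exploration then forces the limiting configuration to be rigid, and maximality places the trajectory's limit inside the core. A smoothing operator that commutes with the isometries of the core supplies the finite-rank connection (Appendix B).

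**Why the base cannot be a finite graph.** The theorem would be false with finite bases, even for all-path learnable classes.

**Proposition 4.3.** *On $[0,1]\times\mathbb R/2\pi\mathbb Z$, let $(z,\phi)0=(z/2,\phi)$, $(z,\phi)1=(1,\phi+z)$ and $g=\cos\phi$. This class is all-path learnable. Under uniform random actions, no connection over a finite base satisfies (7) with $\epsilon\le0.4$.*

### 4.3 All legal paths under conservation

Fix a finite directed graph whose vertices are reachable from a root. Let $Z$ be a compact metric space with a probability $\mu$ of full support. A model $T$ assigns a continuous $\mu$-preserving map $T_a:Z\to Z$ to each edge, with $T_{ps}=T_s\circ T_p$. Models range over a set $\mathcal K$ that is compact for uniform convergence. The score $g:Z\to[-1,1]$ is continuous and $\Theta=\mathcal K\times Z$. Calibration and queries use legal root paths. This setting includes volume-preserving neural dynamics on compact manifolds.

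Loops $\ell$ at a vertex $x$ act on real $L^2(\mu)$ by the Koopman isometries $h\mapsto h\circ T_\ell$. A *type* at $x$ is an equivalence class $\tau$ of irreducible finite-dimensional orthogonal representations of the loop monoid. Let $P_\tau(T)$ project onto the closed span of the invariant subspaces of type $\tau$. Set
$$a_x(T,\tau)=\sup_{s:x\to*}\|P_\tau(T)(g\circ T_s)\|_2,\qquad \mathcal F_x(\epsilon)=\{\tau:\exists\,T\in\mathcal K,\ a_x(T,\tau)\ge\epsilon\}. \tag{9}$$
Call the class *insensitive* if the functions $g\circ T_s$, over all $T\in\mathcal K$ and all legal $s$, are equicontinuous on $Z$.

**Theorem 4.4 (Nonlinear finite-type criterion).** *A measure-preserving class is all-path learnable if and only if it is insensitive and $\mathcal F_x(\epsilon)$ is finite for every $x$ and $\epsilon>0$. On a one-vertex graph, each of the following is also equivalent.*

*(i) The class is insensitive and $Q$-learnable for some exploring $Q$.*

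*(ii) For every $\epsilon>0$ there are orthogonal matrices $M_a$, a vector $c$ and a continuous vector $e(\theta)$ with $|f_\theta(w)-c^\top M_we(\theta)|\le\epsilon$ for all $\theta$ and all words $w$.*

For orthogonal matrices on the sphere $S^{r-1}$ and a linear score, insensitivity is automatic. The weight (9) is then $r^{-1/2}$ times that of Anonymous (2027), which recovers their criterion. In general insensitivity cannot be dropped: a mixing torus automorphism has only the trivial type.

**The continuous-base counterexample.** Anonymous (2027, Proposition F.1) exhibit an unlearnable class over a circle rotation with a single gauge type. As a class of maps of $\mathbb T\times S^2$, it has infinitely many significant Koopman types. In their notation, the first two coordinates of $Z_{-2\pi q_jh}Q_j(h)^\top v$ rotate by $-\delta_j$ at each step, where $0\ne\delta_j\to0$. For large $j$ this type has weight $\sin a/\sqrt6$. The example thus agrees with the finite-type criterion in the form (9).

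### 4.4 What changes without exploration

**Theorem 4.5 (Deciding learnability).** *Consider linear responses $f_\theta(w)=c^\top T_we$ in dimension $r$, bounded by one in absolute value.*

*(i) Let $\theta=(T,c,e)$ range over a compact semialgebraic set and let $Q=\{q\}$. Given rational descriptions of the set and of $q$, $Q$-learnability is decidable. When it holds, $\mathcal R^Q_{2r-1,n}=O(n^{-\kappa})$ for some $\kappa>0$.*

*(ii) All-path learnability is undecidable. This holds even when $c$ is known, $e$ ranges over the unit ball, and all actions but one are known rational orthogonal matrices. The remaining action is $S\otimes R_\vartheta$, where $S$ is a known rational partial isometry and $R_\vartheta$ is a planar rotation by an unknown $\vartheta\in[0,1]$.*

Adding an action that resets the state to zero does not change the answer in (ii). It does make every such class satisfy (6) with $D=0$ for every exploring $Q$. Rare paths can therefore carry an undecidable obstruction even when the core is a single point.

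## 5 DISCUSSION AND LIMITATIONS

Any memory that survives both noisy calibration and unbounded exploring use is approximately an orthogonal transport shared by the whole class. The recurrence (4) resembles a selective state-space layer (Gu & Dao, 2023) with a fading-memory gate and norm-preserving transitions. Theorem 4.1 shows that this form loses nothing that could have been learned from short paths.

The class is known to the learner, and the estimators need not be efficient. The base may be infinite-dimensional, and we do not bound the window length. The horizon is arbitrary but is not chosen by watching the actions. For dissipative dynamics our characterization requires exploration, and Theorem 4.5 rules out an effective all-path replacement. Discovering a learnable class from data remains open.

## AI USE STATEMENT

This paper, including its proofs, was produced by a language model. It reports no experiments, and the proofs have not been machine-checked.

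## A TECHNICAL SOURCES AND SCOPE

Besides textbook analysis and martingale convergence, we use three facts.

**Almost periodicity.** Suppose a semigroup of linear isometries of a Banach space maps a compact set $\mathcal G$ into itself. Its strong closure on the closed span of $\mathcal G$ is then a compact group. Indeed, the isometric self-maps of a compact metric space form a compact group, and closed subsemigroups of compact groups are groups. By the Peter–Weyl theorem, for every $\epsilon>0$ some finite-dimensional invariant subspace comes within $\epsilon$ of every point of $\mathcal G$. It carries an invariant inner product. Matrix coefficients of inequivalent irreducible representations are orthogonal for Haar measure.

**Semialgebraic functions.** The first-order theory of the reals is decidable and eliminates quantifiers. A bounded semialgebraic function $\omega\ge0$ on $(0,\infty)$ with $\omega(0+)=0$ is bounded by a constant times a positive power of its argument (Bochnak et al., 1998).

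**Immortality.** It is undecidable whether a Turing machine has a configuration, with arbitrary infinite tape contents, from which it never halts (Hooper, 1966).

The size function in Appendix B.3 is Whitney's (1933), and the smoothing in Appendix B.4 follows the usual proof of Peter–Weyl. The shift argument in Appendix D.1 is of the kind used by Borwein & Erdélyi (2000). Encoding immortality by affine maps is standard (Blondel et al., 2001).

## B PROOF OF THE STRUCTURE THEOREM

Write $d(\theta,\theta')=\|f_\theta-f_{\theta'}\|_Q$. Policies are closed under conditioning on a prefix and under concatenation. They form the compact space $Q^{A^*}$, on which the expectation of any function of $W_H$ is continuous.

### B.1 Learning and continuity

We prove Lemma 3.1, using only compactness of $\Theta$ and continuity of each $\theta\mapsto f_\theta(w)$.

Suppose $\theta_j\to\theta$ and $d(\theta_j,\theta)>\eta$. For fixed $L,n$, the total variation $t_j$ between the two calibration laws tends to zero. This remains true with finitely many further noisy continuous measurements. Choose $\pi,H$ with $\mathbb E_\pi|f_{\theta_j}(W_H)-f_\theta(W_H)|>\eta$. Integrating the triangle inequality against the minimum of the two calibration laws shows that the two risks sum to at least $(1-t_j)\eta$. Hence $\mathcal R^Q_{L,n}\ge\eta/2$.

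Conversely, let $d$ be continuous and fix $\epsilon>0$. The compact sets
$$\Big\{(\theta,\theta'):d(\theta,\theta')\ge\epsilon,\ \max_{|w|\le L}|f_\theta(w)-f_{\theta'}(w)|\le1/L\Big\}$$
decrease to the empty set, so one of them is empty. For that $L$, take finitely many worlds whose calibration means are $1/(3L)$-dense in the maximum norm. Let $\widehat\theta$ be the one nearest to the sample means. If every averaged noise is at most $1/(3L)$ in absolute value, then $d(\widehat\theta,\theta)<\epsilon$. The probability of this event tends to one with $n$.

For threshold decisions, a wrong answer costs the distance from the score to the threshold. Plug-in regret is at most the prediction error. For a uniform threshold in $[-1,1]$, two scores at distance $\Delta$ force summed regret at least $\Delta^2/8$. With Jensen's inequality, the same two-point argument gives a floor of $\eta^2/16$. ∎

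### B.2 A distance that does not grow on average

We prove (a)⇒(b). Fix $q_0\in Q$, extend it to words as a product, and put
$$\rho(\theta,\theta')=\sum_{s\in A^*}2^{-|s|-1}q_0(s)\,|f_\theta(s)-f_{\theta'}(s)|.$$
This is a continuous pseudometric bounded by two. Following $\pi$ for $j$ steps and then $q_0$ is a policy, so
$$\mathbb E_\pi\rho(\theta W_j,\theta'W_j)\le d(\theta,\theta').$$
Therefore the pseudometrics
$$D_k(\theta,\theta')=\sup_\pi\frac1k\sum_{j=0}^{k-1}\mathbb E_\pi\rho(\theta W_j,\theta'W_j)$$
are bounded by $d$. By Lemma 3.1 and the triangle inequality they are equicontinuous. A subsequence converges uniformly to a continuous pseudometric $D$.

Use $q\in Q$ for the first action $a$, and then an optimal policy for $(\theta a,\theta'a)$. This gives
$$\sum_aq(a)D_k(\theta a,\theta'a)\le D_k(\theta,\theta')+2/k,$$
and (5) follows in the limit.

Since $q_0$ has full support, $\rho=0$ implies $d=0$. Thus $\rho$ is bounded away from zero on the compact set $\{d\ge\epsilon/2\}$, and $d\le\epsilon/2+K\rho$ for some $K\ge1$. For $j<k\le H$, conditioning on $W_j$ gives
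$$\mathbb E_\pi|f_\theta(W_H)-f_{\theta'}(W_H)|\le\mathbb E_\pi d(\theta W_j,\theta'W_j)\le\epsilon/2+K\,\mathbb E_\pi\rho(\theta W_j,\theta'W_j).$$
Average over $j<k$, where $k$ is chosen with $K\|D_k-D\|_\infty\le\epsilon/2$. This proves (6) with $m_0=k$. ∎

### B.3 Collapse onto a rigid core

We prove Theorem 4.2. By (5), every action is $\alpha^{-1}$-Lipschitz. Singletons are rigid. Hausdorff limits of rigid sets and their images under actions are rigid.

**Size.** For a nonempty compact $C\subset Y$, define
$$\operatorname{sep}_k(C)=\max_{y_1,\dots,y_k\in C}\ \min_{i\ne j}D(y_i,y_j),\qquad \operatorname{size}(C)=\sum_{k\ge2}2^{-k}\operatorname{sep}_k(C),$$
with $\operatorname{sep}_1=\infty$. Size is continuous and invariant under isometries, and each term is monotone under inclusion.

Adding a point strictly increases size. Suppose $t=D(y,C)>0$. Since $\operatorname{sep}_k(C)\to0$, there is a largest $k\ge1$ with $\operatorname{sep}_k(C)\ge t$. Then
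$$\operatorname{sep}_{k+1}(C\cup\{y\})\ge t>\operatorname{sep}_{k+1}(C).$$

Let $\mathcal B$ consist of the rigid sets of maximum size. It is nonempty, compact and closed under the actions.

**Almost sure collapse.** Fix $y\in Y$, $C\in\mathcal B$ and $\pi$. For $z\in C$, the process $X_H=D(yW_H,zW_H)$ is a bounded supermartingale and converges almost surely. Put $O_j=\sup_{i,i'\ge j}|X_i-X_{i'}|$. For fixed $k$, Lévy's upward theorem gives, almost surely,
$$\limsup_H\mathbb E\big[\,|X_{H+k}-X_H|\ \big|\ W_H\big]\le\lim_H\mathbb E[O_j\mid W_H]=O_j,$$
and $O_j\to0$. Given $W_H$, each word $v$ of length $k$ comes next with probability at least $\alpha^k$. Hence, almost surely,
$$D(yW_Hv,zW_Hv)-D(yW_H,zW_H)\longrightarrow0. \tag{10}$$
This holds simultaneously for all $v$ and for a countable dense set of $z$. By rigidity, both terms are 1-Lipschitz in $z\in C$. So for each $v$ the convergence is uniform in $z$.

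On this event, let $(y',C')$ be any limit point of $(yW_H,CW_H)$. Then $C'\in\mathcal B$. Each $z'\in C'$ is a limit of points $z_HW_H$ with $z_H\in C$, so (10) gives $D(y'v,z'v)=D(y',z')$ for all $v$. Thus $C'\cup\{y'\}$ is rigid, and maximality of size forces $y'\in C'$. By compactness, $D(yW_H,CW_H)\to0$ almost surely.

**Uniformity.** The functions $(y,C,\pi)\mapsto\mathbb E_\pi D(yW_H,CW_H)$ are continuous on a compact space and tend to zero pointwise. They are nonincreasing in $H$, as one sees by applying (5) to $yW_H$ and a nearest point of $CW_H$. Dini's theorem gives (8).

**Forgetting.** Let $\mathcal N(\eta)$ be the largest size of an $\eta$-separated subset of $Y$. Every core has an $\eta$-net with at most $\mathcal N(\eta)$ points, and rigidity preserves such nets. The expected Hausdorff distance between $CW_H$ and $C'W_H$ is therefore at most $\eta+2\mathcal N(\eta)h_H$. This proves (3). ∎

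### B.4 From the core to a connection

We prove (b)⇒(c). Let $Y$ be the metric quotient of $(\Theta,D)$, with points $[\theta]$. It is compact, and the actions descend to it by (5). Take a minimal nonempty closed invariant subset $B\subset\mathcal B$. It is a $Q$-forgetful base. Fix a core $C\in B$ and set $b_0=C$.

Given $0<\epsilon\le1$, take $K,m_0$ from (6) and put $\delta=\epsilon/K$. Choose $m\ge m_0$ with $h_m\le\delta$. We prove (7) with error $8\epsilon$.

**The last window.** Choose a finite continuous partition of unity $\varphi_i$ on $Y$, subordinate to the $\delta$-balls around points $[\theta_i]$. For $s\in A^m$, put $F_s=\sum_if_{\theta_i}(s)\varphi_i$. Then $|F_s|\le1$, and (6) gives
$$\mathbb E_\pi|f_\theta(W_m)-F_{W_m}(y)|\le2\epsilon+KD([\theta],y)\qquad\text{for all }\theta,y,\pi. \tag{11}$$

**The first window.** For $u\in A^m$, choose $z=z(\theta,u)\in C$ so that $zu$ is a point of $Cu$ nearest to $[\theta]u$. Conditioning on $u$ and using (5) gives, for every length of $v$,
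$$\mathbb E_\pi D([\theta]uv,zuv)\le h_m\le\delta. \tag{12}$$

**A finite-dimensional invariant space.** Let $G$ be the compact isometry group of $C$, and write $\mathcal N=\mathcal N(\delta)$. Average over $G$ the uniform measure on a $\delta$-net of $C$ with at most $\mathcal N$ points. The result is an invariant probability $\nu$ that gives every closed $\delta$-ball of $C$ mass at least $1/\mathcal N$. Define
$$k(z,z')=\min\{1,(2-D(z,z')/\delta)_+\},\qquad (Sh)(z)=\frac{\int k(z,z')h(z')\,d\nu(z')}{\int k(z,z')\,d\nu(z')}.$$
The operator $S$ averages over points within $2\delta$. It commutes with the orthogonal operators $U_\gamma h=h\circ\gamma$, $\gamma\in G$, on $L^2(\nu)$. Since $k^2\le k$, its kernel has squared $L^2(\nu)$-norm at most $\mathcal N$ for each $z$. Hence
$$\|Sh\|_\infty\le\sqrt{\mathcal N}\,\|h\|_2,\qquad \operatorname{tr}(S^*S)\le\mathcal N.$$
Let $\Pi$ be the spectral projection of $S^*S$ onto eigenvalues at least $\epsilon^2/\mathcal N$, and let $V$ be its range. Then $\Pi$ commutes with every $U_\gamma$, and
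$$\dim V\le\mathcal N^2/\epsilon^2,\qquad\|S^2(I-\Pi)h\|_\infty\le\epsilon\|h\|_2. \tag{13}$$
Define $\psi(z)\in V$ by $\langle h,\psi(z)\rangle=(S^2h)(z)$ for $h\in V$. Its norm is at most $\sqrt{\mathcal N}$.

**Frames.** Let $\mathcal P$ be the set of isometric embeddings $p:C\to Y$ with $p(C)\in B$. It is compact by Arzelà–Ascoli. Actions operate on it by $(pa)(z)=p(z)a$. The continuous map $p\mapsto p(C)$ has a nonempty closed invariant image, so it is onto $B$. Two frames have the same image exactly when they differ by precomposition with some $\gamma\in G$.

For each $p$, the functions $F\circ p$ with $F$ continuous on $Y$ are dense in $L^2(\nu)$, by Tietze's theorem. Compactness of $\mathcal P$ therefore gives finitely many continuous $F^1,\dots,F^N$ such that
$$\Xi(p):V\to\mathbb R^N,\qquad h\mapsto\big(\langle F^i\circ p,h\rangle\big)_{i\le N}$$
is injective for every $p$. The isometry $J(p)=\Xi(p)(\Xi(p)^\top\Xi(p))^{-1/2}$ is continuous in $p$ and satisfies $J(p\circ\gamma)=J(p)U_\gamma^\top$. For $b=p(C)$, set
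$$E_b=J(p)V,\qquad M(b,a)=J(pa)J(p)^\top,\qquad c_s(b)=J(p)\,\Pi(F_s\circ p).$$
None of these changes when $p$ is replaced by $p\circ\gamma$. They are thus well defined, and they are continuous on the quotient $B$ of $\mathcal P$. This is an orthogonal connection of rank $\dim V$.

**The error.** Let $p_w$ be the frame $z\mapsto zw$, and put $e(\theta,u)=J(p_u)\psi(z)$ with $z=z(\theta,u)$. The frames cancel in the product, leaving
$$c_s(b_0uv)^\top M(b_0u,v)\,e(\theta,u)=\big(S^2\Pi(F_s\circ p_{uv})\big)(z).$$
By (13), this is within $\epsilon$ of $S^2(F_s\circ p_{uv})(z)$. The latter averages $F_s(z'uv)$ over points $z'\in C$ within $4\delta$ of $z$, with weights depending only on $z$. Rigidity gives $D(z'uv,zuv)\le4\delta$. Condition on $uv$, apply (11) to the world $\theta uv$ and the point $z'uv$, and then use (12). The mean error is at most
$$\epsilon+2\epsilon+K(\delta+4\delta)=8\epsilon.\qquad∎$$

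### B.5 From a connection to learning

We prove (c)⇒(a). Extend the approximant in (7) by the exact response on words shorter than $2m$. As $\theta$ varies, these approximants are combinations of finitely many fixed bounded functions with bounded coefficients. Since $\epsilon$ is arbitrary, $\{f_\theta\}$ is totally bounded for $\|\cdot\|_Q$.

Let $\theta_j\to\theta$. Every subsequence of $f_{\theta_j}$ has a Cauchy subsequence, and $f_{\theta_j}\to f_\theta$ pointwise. The norm is a supremum of finite sums, so it is lower semicontinuous under pointwise convergence. The Cauchy subsequence therefore converges to $f_\theta$ in norm. Lemma 3.1 completes the proof of Theorem 4.1. ∎

### B.6 A class that needs an infinite base

We prove Proposition 4.3. Neither action increases $|z-z'|+\operatorname{dist}(\phi,\phi')$, so the class is all-path learnable.

Suppose (7) holds over a finite base. Fix $k\ge\max\{|B|,10\}$ and $j=\lfloor2^k\pi\rfloor$. Every point $b0^k$ lies on a cycle of action $0$, and powers of finitely many orthogonal maps return simultaneously near the identity. There are thus arbitrarily large $k'$ such that, for all $b$, we have $b0^{k'}=b0^k$ and $M(b,0^{k'})$ is arbitrarily close to $M(b,0^k)$ on $E_b$.

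A factor $10^k1$ contributes $2^{-k}$ to the phase. For suitable $k'$, replacing $j$ such factors of $v$ by $10^{k'}1$ changes the approximant by at most $0.01$. It changes the true phase by $\pi$, up to an error of $0.01$.

Let $N_k(v)$ count these factors, and replace one chosen uniformly at random in a uniform word $v$. The resulting word $v'$ has density $2^{k'-k}N_{k'}(v')/(N_k(v')+1)$ relative to the uniform law at its length. By the law of large numbers this density tends to one in probability. So after $j$ replacements the word is still within $o(1)$ of uniform in total variation as $H\to\infty$.

Applying (7) at both lengths gives $2\,\mathbb E|f_\theta(W_H)|\le2\epsilon+0.02+o(1)$ for every $\theta$. Average over the initial phases $0$ and $\pi/2$, and use $|\cos|+|\sin|\ge1$. This gives $\epsilon\ge0.49$. ∎

## C MEASURE-PRESERVING DYNAMICS

We prove Theorem 4.4. Put $g_p(T,z)=g(T_pz)$. The proof of Lemma 3.1 applies with the supremum over legal root paths. By Arzelà–Ascoli, all-path learnability is therefore equivalent to total boundedness of $\{g_p:p\text{ a root path}\}$ in the supremum norm on $\Theta$.

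### C.1 Necessity

Each $T_a$ has a closed image of full measure, so it is onto. Prefixing a path is thus an isometry for the supremum norm. Prefixing an access path to $x$ shows that $\mathcal G_x=\overline{\{g_s:s\text{ starts at }x\}}$ is compact. This gives insensitivity.

Loops at $x$ act isometrically and preserve $\mathcal G_x$. By Appendix A, a finite-dimensional invariant space $V$ comes within $\epsilon/2$ of every point of $\mathcal G_x$. For each $T$, the restriction $h\mapsto h(T,\cdot)\in L^2(\mu)$ commutes with loops, so the image of $V$ contains only types occurring in $V$. Every other type is orthogonal to that image and has weight at most $\epsilon/2$. Hence $\mathcal F_x(\epsilon)$ is finite.

### C.2 Sufficiency

By insensitivity, all functions $g\circ T_s$ lie in one compact set $\mathcal G$ of continuous functions on $Z$ bounded by one. Fix $\eta>0$. Choose a subspace $F\subset L^2(\mu)$ of finite dimension $k\ge1$ within $\eta$ of every point of $\mathcal G$, and put $\delta=\eta/\sqrt k$.

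**Light types have small total weight.** Fix $T$ and $x$. On the closed span of $\{g\circ T_s:s\text{ starts at }x\}$, the loops generate a compact group $\Gamma$. Thus each $h=g\circ T_s$ equals $\sum_\tau P_\tau h$. Let $h'$ be the sum over $\tau\notin\mathcal F_x(\delta)$. For every unit $\xi\in L^2(\mu)$, orthogonality of matrix coefficients gives
$$\int_\Gamma\langle\gamma h',\xi\rangle^2d\gamma=\sum_{\tau\notin\mathcal F_x(\delta)}\int_\Gamma\langle\gamma P_\tau h,P_\tau\xi\rangle^2d\gamma\le\delta^2.$$
Summing over an orthonormal basis of $F$ gives $\int\|P_F\gamma h'\|_2^2\,d\gamma\le\eta^2$. Since $\gamma h\in\mathcal G$,
$$\|h'\|_2^2=\langle\gamma h',\gamma h\rangle\le\|P_F\gamma h'\|_2+\eta.$$
Averaging over $\Gamma$ yields $\|h'\|_2^2\le2\eta$, however many light types there are.

**Finitely many paths suffice.** Because $\mathcal F_x(\delta)$ is finite, there is a finite list of loops at $x$ such that every loop $\ell$ has a listed $\ell'$ with $\|\tau(\ell)-\tau(\ell')\|_{\rm op}\le\eta$ for all $\tau\in\mathcal F_x(\delta)$. Prefixes preserve the $L^2$-norm, so for all $T$ and all legal $u,s$,
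$$\|g\circ T_{u\ell s}-g\circ T_{u\ell's}\|_2\le\eta+2\sqrt{2\eta}.$$
Let the graph have $n_0$ vertices. Cutting repeatedly at the last visit to the current vertex splits any root path into at most $n_0$ loops joined by single edges. Replace each loop by its listed loop. The result is one of finitely many paths, and the $L^2$-error is at most $n_0(\eta+2\sqrt{2\eta})$ for every $T$.

Since $\mu$ has full support, the compact set $\mathcal G$ embeds in $L^2(\mu)$ with a uniformly continuous inverse. Letting $\eta\to0$ gives total boundedness in the supremum norm.

### C.3 The one-vertex statements

Assume all-path learnability. Give the space $V$ of Appendix C.1 an invariant inner product. Choose $c\in V$ within $\epsilon$ of $g$, let $e(\theta)$ represent evaluation at $\theta$, and let $M_a$ be the transpose of composition with action $a$. This gives (ii). Conversely, (ii) implies equicontinuity of the responses and hence learnability. All-path learnability also implies (i).

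It remains to derive the finite-type condition from (i). Take $D$ from Theorem 4.1. The product of $\mu$ with a fully supported probability on $\mathcal K$ is invariant under every action. Its square $\lambda$ is therefore an invariant, fully supported probability on $\Theta^2$.

Put $D^a(\theta,\theta')=D(\theta a,\theta'a)$ and fix $q\in Q$. The two sides of (5) have equal $\lambda$-integrals, so $\sum_aq(a)D^a=D$. Consequently,
$$\sum_aq(a)\int(D^a-D)^2d\lambda=\sum_aq(a)\int(D^a)^2d\lambda-\int D^2d\lambda=0.$$
Every action is thus an isometry of $Y$. By Appendix A, a finite-dimensional invariant space $V'$ of continuous functions on $Y$ comes within $\epsilon$ of each $F_s$ in (11).

Fix $T$. Integrate (11) over $z\sim\mu$, with $\theta=(T,z)$ and $y=[\theta]$. Some $s$ satisfies $\|g\circ T_s-F_s([T,\cdot])\|_1\le2\epsilon$, so the $L^2$-distance is at most $2\sqrt\epsilon$. Every type $\tau$ absent from $V'$ then satisfies
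$$\|P_\tau(g\circ T_s)\|_2\le2\sqrt\epsilon+\epsilon.$$
Each Koopman isometry maps the range of $P_\tau$ onto itself and hence commutes with $P_\tau$. The left side is therefore independent of $s$ and equals $a_x(T,\tau)$. Since $V'$ does not depend on $T$ and $\epsilon$ is arbitrary, the finite-type condition follows. ∎

## D DECIDABILITY AND ITS BOUNDARY

### D.1 Independent random actions

For two worlds, let $u_H=\mathbb E(f_\theta(W_H)-f_{\theta'}(W_H))^2\in[0,4]$. Then $d^2\le\sup_Hu_H\le2d$. Moreover,
$$u_H=\xi^\top\mathcal T^H\zeta,\qquad\mathcal T=\sum_aq(a)(T_a\oplus T'_a)^{\otimes2},\quad\xi=(c,-c')^{\otimes2},\quad\zeta=(e,e')^{\otimes2}.$$
By Cayley–Hamilton, $u$ lies in a space of sequences of dimension $N=4r^2$ that is invariant under the forward shift.

Restrict this space to $\{0,\dots,H\}$ and take an Auerbach basis $b_i$ for the $\ell_1$-norm, so that basis vectors and coordinate functionals have norm one. Since $\sum_{k\le H}\sum_i|b_i(k)|\le N$, some $k_0\le H$ has $\sum_i|b_i(k_0)|\le N/(H+1)$. Expand the shifted sequence $k\mapsto u_{k+H-k_0}$ in this basis and evaluate at $k_0$. This gives
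$$u_H\le\frac N{H+1}\sum_{k\le2H}u_k.$$
Put $\Delta(\theta,\theta')=\sup_{0<\lambda<1}(1-\lambda)\sum_k\lambda^ku_k$. For $\lambda=1-1/(2H+2)$ we have $\lambda^k\ge1/3$ whenever $k\le2H$. Hence
$$\Delta\le\sup_Hu_H\le6N\Delta.$$
Except at the finitely many $\lambda$ where the inverse does not exist, the series equals $\xi^\top(I-\lambda\mathcal T)^{-1}\zeta$. Omitting those values does not change the supremum, so $\Delta$ is semialgebraic.

By Lemma 3.1, learnability says that $\Delta(\theta,\theta')\to0$ uniformly as $\|\theta-\theta'\|\to0$. This is a first-order sentence and can be decided.

Suppose it holds. The difference of two responses has a linear realization of dimension $2r$, whose reachable spans stabilize by length $2r-1$. Agreement up to that length therefore implies $\Delta=0$. By compactness and continuity of $d$, the semialgebraic function
$$\omega(t)=\sup\Big\{\Delta(\theta,\theta'):\max_{|w|<2r}|f_\theta(w)-f_{\theta'}(w)|\le t\Big\}$$
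tends to zero with $t$. It is thus $O(t^\beta)$ for some $\beta>0$. Use the estimator of Appendix B.1 with mesh $n^{-1/2}$. Its error in calibration means is at most $n^{-1/2}$ plus twice the largest averaged noise. Hence $\mathbb E\,d(\widehat\theta,\theta)=O(n^{-\beta/4})$. This proves Theorem 4.5(i). ∎

### D.2 One dissipative action

We reduce immortality to the failure of all-path learning.

**A compact relation.** Let the machine have tape symbols $0,\dots,k_0-1$. The maps $\chi_i(x)=(x+2i)/(2k_0)$ send $[0,1]$ injectively onto disjoint subintervals. Encode a configuration in $\mathbb R^4$ by its state, its scanned symbol and two numbers in $[0,1]$ for the half-tapes. Pushing symbol $i$ applies $\chi_i$, and popping it applies $\chi_i^{-1}$ on its image.

The step relation $R\subset\mathbb R^4\times\mathbb R^4$ is a finite union of compact rational polytopes. An immortal configuration gives an infinite $R$-path. Conversely, a path pops exactly what it has pushed, so the symbols it reads on first visits define an immortal configuration. By compactness, an infinite path exists exactly when arbitrarily long paths exist.

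**Quadratic equations.** Introduce a selector for each polytope, with $\sigma_i^2=\sigma_i$ and $\sum_i\sigma_i=1$. For each inequality $l\ge0$ defining polytope $i$, impose $\sigma_i\,l(\xi,\xi')=t_{i,l}^2$. The solutions are bounded and project onto $R$.

Collect all variables in $v\in\mathbb R^k$, together with a homogenizing coordinate $v_0$ and a free slack coordinate. Make every equation homogeneous of degree two. Add $\|v\|^2=K_0v_0^2$, with an integer $K_0$ large enough that the slack can always be chosen. Every unit solution then encodes the pair $(\xi,\xi')/v_0\in R$, and every pair in $R$ is encoded.

Two unit solutions $v,\tilde v$ encode consecutive steps exactly when $v_0\xi'=\tilde v_0\tilde\xi$. All conditions on the unit vectors $v$ and $\tilde v$ therefore take the form
$$v^\top P_jv=\tilde v^\top\tilde P_j\tilde v\qquad(1\le j\le J), \tag{14}$$
for rational symmetric matrices, some of them zero. Scale each equation so that both matrices have norm at most $1/2$.

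**Matrices.** Every positive definite rational $k\times k$ matrix equals $X^\top X$ for a computable rational $4k\times k$ matrix $X$. This follows from the $LDL^\top$ factorization and the four-square theorem. Factor the $2J$ matrices $(I\pm P_j)/(2J)$ in this way, and stack the factors into $\mathsf X$. Define $\tilde{\mathsf X}$ likewise from $\tilde P_j$. Both are isometries, so $S=\mathsf X\tilde{\mathsf X}^\top$ is a rational partial isometry.

Let $\Gamma=SO(4k)^{2J}$ act blockwise. The coordinate-plane rotations within blocks with cosine $3/5$ generate a dense subsemigroup of $\Gamma$. These rotations, tensored with $I_2$, are the known actions. The last action is $S\otimes R_\vartheta$, and $c$ reads the first coordinate.

For unit $v$ and $\gamma\in\Gamma$, we have $S\gamma\mathsf Xv=\mathsf X\tilde v$ with $\tilde v=\tilde{\mathsf X}^\top\gamma\mathsf Xv$. The norm is preserved exactly when $\gamma\mathsf Xv=\tilde{\mathsf X}\tilde v$. Given unit $v$ and $\tilde v$, such a $\gamma$ exists exactly when corresponding blocks have equal norms, which is (14). Norm-preserving trajectories are therefore precisely the encodings of $R$-paths.

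**An immortal machine prevents learning.** For every $j$, some unit vector $e$ passes without loss through $j$ applications of $S$ separated by elements of $\Gamma$. The first block of the result has norm at least $1/(2\sqrt J)$, and it can be rotated onto the first coordinate. By density, some word containing the last action exactly $j$ times has score at least $1/(3\sqrt J)$ from the state $e\otimes(1,0)^\top$ when $\vartheta=0$. When $\vartheta=\pi/j$, the score has the opposite sign. The responses are not equicontinuous, so the class is not all-path learnable.

**A mortal machine permits learning.** For some $j_0$, no trajectory passes without loss through $j_0$ applications of $S$. Compactness of $\Gamma$ gives
$$\lambda=\max_{\gamma_i\in\Gamma}\|S\gamma_1S\cdots\gamma_{j_0-1}S\|_{\rm op}<1.$$
Every word $w$ containing the last action $j$ times then satisfies
$$|f_{\vartheta,e}(w)-f_{\vartheta',e'}(w)|\le j\lambda^{\lfloor j/j_0\rfloor}|\vartheta-\vartheta'|+\|e-e'\|.$$
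The coefficient is bounded in $j$, so Lemma 3.1 gives all-path learnability. Hooper's theorem now proves Theorem 4.5(ii). ∎
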